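# A Constant-Factor Estimate of the Suboptimality of Affine Controllers for Unconstrained Output Feedback with Uniform and Related Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon output feedback control of a linear system with an expected quadratic cost and independent non-Gaussian noise coordinates. Replace each coordinate by a Gaussian whose standard deviation is drawn at random, from a law determined by that coordinate's marginal, and is announced to the controller. For log-concave marginals, we prove that the mean optimal cost of this Gaussian problem is a lower bound on the cost of every causal controller. Our main result is that, without hard constraints, the bound is exact up to an absolute constant for uniform, triangular, Gaussian and symmetrically truncated Gaussian noise. For a wider class of symmetric log-concave laws the constant depends on one shape parameter. It never depends on the system, its dimension or the horizon. The result follows from a two-sided matrix inequality for the minimum mean square error under arbitrary linear observations, which no deterministic choice of Gaussian variances can reproduce. With hard constraints and bounded noise we obtain a semidefinite lower bound, for which tightness is not claimed.

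**Key words.** Stochastic Optimal Control, Affine Control Policies, Nonlinear Filtering

## 1 Introduction

We ask how much an affine controller loses when a linear system with bounded noise must be controlled from imperfect measurements.

Hadjiyiannis, Goulart and Kuhn [7] bound this loss by restricting the dual variables to affine form. Their bound requires conditional expectations given the measurements to be linear. This holds for elliptical noise, and under mild conditions for perfect state measurements. It generally fails for the simplest bounded model, independent uniform noise with imperfect measurements. The assumption cannot simply be dropped. Without constraints their bound equals the best affine cost, and under uniform noise that cost can exceed the optimum by a factor proportional to the horizon.

The missing quantity is the error of the optimal nonlinear estimator. The posterior Cramér–Rao bound [14] needs finite Fisher information, as does the analysis of score-corrected Kalman filters in [1]. Neither applies to uniform noise. For regression with uniform errors, bounds are known for classes of random designs [13, 16]. Smoothed Fisher information treats a single location parameter [6]. Log-concave sampling [11] can approximate the error numerically on a given instance, but gives no formula for it. We know of no earlier formula that is accurate to a constant for every observation matrix.

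We give such a formula. If the noise coordinate $\xi_i$ has density $f_i$ and distribution function $F_i$, define its *level* as the random variable

$$h_i:=\frac{F_i(\xi_i)\,(1-F_i(\xi_i))}{f_i(\xi_i)}. \tag{1.1}$$

For uniform noise on $[-1,1]$ this is $(1-\xi_i^2)/2$. Let $\mathcal L(h)$ be the optimal linear-quadratic-Gaussian (LQG) cost when the noise coordinates have known standard deviations $h_i$. We prove that the optimal unconstrained cost over all causal policies satisfies

$$\mathbb E\,\mathcal L(h)\le \mathcal P^*\le K_\beta\,\mathbb E\,\mathcal L(h). \tag{1.2}$$

The first inequality holds for all independent log-concave coordinates. The second holds when, in addition, each density is even and is either strongly log-concave or log-Lipschitz on an interval, with shape parameter $\beta$. No logarithm of the dimension or horizon is lost. The constant produced by our proof is very large, and we do not optimize it.

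The proof identifies where the information lies. Up to a constant, it comes from single noise coordinates and from pairs of nearly parallel ones. Larger groups change only the constant. The single-coordinate term is a variant of Lewis weights [10] and their extension to general losses [8]. The pair term extends the scalar $n\log n$ rate of Woodroofe [15] to matrices. We also use the Brascamp–Lieb inequality [4] and the solution of the Kadison–Singer problem [12, 5, 3]. The derivative identity behind the lower bound is related to strong self-concordance of the logarithmic barrier [9].

Section 2 reduces the control problem to estimation. Sections 3 and 4 bound the estimation error from above and below. Section 5 combines these bounds and treats computation and constraints. Examples and conclusions follow in Sections 6 and 7, and the lemmas are proved in the appendix.

**Notation** The Euclidean norm is $|\cdot|$, and $\preceq$ is the semidefinite order. For scalars or symmetric matrices, $X\lesssim Y$ means that $X\preceq KY$ for an absolute constant $K$. We write $X\asymp Y$ if also $Y\lesssim X$. The letter $s$ denotes a *scale* and always ranges over integer powers of two. We often use the implication

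$$\textstyle\sum_k\lambda_kw_kw_k^\top\preceq \tau I,\ \lambda_k\ge0\quad\Longrightarrow\quad\big|\sum_k\lambda_k\gamma_kw_k\big|^2\le\tau\sum_k\lambda_k\gamma_k^2. \tag{1.3}$$

## 2 Problem Statement and Assumptions

We write a time-varying linear system over $T$ stages in the stacked form

$$x=Bu+C\xi+\bar x,\qquad y=Dx+E\xi .$$

The vector $\xi\in\mathbb R^N$ lists all scalar noise sources, and $\bar x$ is the free response to the known initial state. A policy is *causal* if each $u_t$, $1\le t\le T-1$, is a square-integrable function of $y_1,\dots,y_t$. The problem is

$$\inf\Big\{\mathbb E\big[u^\top J_uu+x^\top J_xx\big]\ :\ u\text{ causal},\ \ F_uu+F_xx\le\bar h\ \text{ a.s.}\Big\}, \tag{$\mathcal P$}$$

where $J_u,J_x\succeq0$ and $J_u+B^\top J_xB\succ0$. Its value is $\mathcal P^*$. We call it *unconstrained* if the inequalities are absent.

**A1 (Noise)** *The coordinates $\xi_i$ are independent and centered, with log-concave densities $f_i$.*

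**A2 (Shape)** *There is $\beta\ge1$ such that each $f_i$ is even and satisfies one of the following conditions, where $b_i:=1/(2f_i(0))$:*

*(a) $\log f_i(x)+x^2/(2\beta b_i^2)$ is concave;*

*(b) $f_i$ has support $[-\bar\xi_i,\bar\xi_i]$, and $\log f_i$ is $(\beta/\bar\xi_i)$-Lipschitz there.*

**Remark 1.** *The value $\beta=4$ covers all centered uniform, symmetric triangular, Gaussian and symmetrically truncated Gaussian laws, in any combination and at any scales. For a Gaussian truncated within two standard deviations use (b), and otherwise use (a). The matrices $C$ and $E$ may mix the coordinates.*

### 2.1 Controller Information Structure

By [7, Props. 2.1 and 3.1], the information at time $t$ is $G_t\xi$ for a matrix $G_t$ that does not depend on the policy. Affine output feedback is equivalent to making each $u_t$ affine in $G_t\xi$. Put $G_0:=0$.

For any matrix $G$ with $N$ columns, define

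$$M(G):=\mathbb E\operatorname{Cov}(\xi\mid G\xi).$$

Let $R(G,h)$ be the same matrix for independent Gaussian coordinates with standard deviations $h_i$. This is the Kalman error covariance. It is nondecreasing and homogeneous of degree two in $h$. With the random levels (1.1), set

$$\bar R(G):=\mathbb E\,R(G,h).$$

**Proposition 2.1.** *There are $J_0\ge0$ and matrices $W_t$, not depending on the law of the centered noise, such that in the unconstrained problem*

$$\mathcal P^*=J_0+\sum_{t=0}^{T-1}\operatorname{tr}\big(W_tM(G_t)W_t^\top\big),\qquad \mathcal L(h)=J_0+\sum_{t=0}^{T-1}\operatorname{tr}\big(W_tR(G_t,h)W_t^\top\big).$$

*Under **A1**, the best affine cost $\mathcal P_u^*$ is $\mathcal L$ evaluated at the true standard deviations.*

*Proof.* Factor $J_u+B^\top J_xB=L^\top L$ with $L$ lower triangular. Completing the square writes the cost as

$$|Lu-\bar w-W\xi|^2+|L_0(\bar x+C\xi)|^2$$

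for suitable $\bar w,W,L_0$. Take $J_0=|L_0\bar x|^2$ and $W_0=L_0C$, and let $W_1,\dots,W_{T-1}$ be the block rows of $W$. The process $Lu$ is causal, or causal and affine, exactly when $u$ is. Each of its blocks is therefore optimized by conditional expectation, or by linear regression. □

### 2.2 Reduced Coordinates

Fix $G$. If $\ker G=0$, then $M=R=0$. Otherwise let the columns of $A\in\mathbb R^{N\times d}$ be a basis of $\ker G$, and let $a_i^\top$ be the rows of $A$. Coordinates with $a_i=0$ are observed exactly, and we discard them.

Given $G\xi=Gy$, we have $\xi=y-Az$, where $z$ has density proportional to $\prod_if_i(y_i-a_i^\top z)$. Let $\hat M$ be the mean conditional covariance of $z$. Then

$$M=A\hat MA^\top,\qquad R=A\hat R(h)A^\top,\qquad \hat R(h):=\Big(\sum_ia_ia_i^\top/h_i^2\Big)^{-1}.$$

Equivalently, $c^\top\hat Mc$ is the minimum of $\mathbb E\,e(\xi)^2$ over functions satisfying $e(y+Az)=e(y)+c^\top z$. So $\hat M$ is the error matrix of the best equivariant (Pitman) estimator in the regression $y=Az+\xi$. Discarding observations or adding independent noise cannot decrease it. Indeed, once the added noise is fixed, an equivariant function of the degraded data is an equivariant function of $y$.

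The function $j_i:=f_i\circ F_i^{-1}$ is concave on $(0,1)$, because its derivative is $(\log f_i)'\circ F_i^{-1}$. For even $f_i$ put

$$m_i:=\frac{1-F_i(|\xi_i|)}{f_i(\xi_i)},\qquad \pi_i(x):=\mathbb P(m_i\le x).$$

Then $h_i\le m_i\le2h_i$, and $m_i=q/j_i(q)$ with $q$ uniform on $(0,\frac12)$. Both $q/j_i(q)$ and $j_i(q)$ are nondecreasing on this interval. It follows that

$$\pi_i(b_i)=1,\qquad \pi_i(x)/x\ \text{ is nondecreasing on }(0,b_i]. \tag{2.1}$$

Under **A2**(a), $j_i$ is strictly concave, so $\pi_i$ is continuous.

## 3 Upper Approximations of $\mathcal P$ and Nonlinear Estimators

In this section every coordinate satisfies **A1** and **A2**(a). We bound $\hat M$ by the solution of a deterministic equation.

For a trial covariance $\Sigma\succ0$, define

$$\sigma_i=(a_i^\top\Sigma a_i)^{1/2},\qquad v_i=a_i/\sigma_i,\qquad g_{ij}=v_i^\top\Sigma v_j,\qquad p_i(s)=\pi_i(s\sigma_i),$$

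$$\Delta_{ij}=v_i-\operatorname{sgn}(g_{ij})v_j,\qquad \theta_{ij}=(\Delta_{ij}^\top\Sigma\Delta_{ij})^{1/2}=(2-2|g_{ij}|)^{1/2},$$

with $\operatorname{sgn}0=1$. The weights of single coordinates and of pairs are

$$\ell_i=\sum_{s\ge1}\frac{p_i(s)}{s^2},\qquad \kappa_{ij}=\sum_{s\le1}\frac{p_i(s)p_j(s)}{s^2}\Big(1-\frac{\theta_{ij}}{s^2}\Big)_+ .$$

If $a_i$ and $a_j$ are parallel, we set $\kappa_{ij}=0$ instead. For $U\subseteq\{1,\dots,N\}$ let

$$\Psi_U=\sum_{i\in U}\ell_iv_iv_i^\top+\sum_{i<j\in U}\kappa_{ij}\Delta_{ij}\Delta_{ij}^\top,\qquad \Gamma=\sum_{i=1}^Na_ia_i^\top/b_i^2 .$$

We write $\Psi$ when $U$ is the full index set.

**Proposition 3.1.** *The following equation has a solution $\Sigma\succ0$:*

$$\Sigma^{-1}=\Gamma+\Psi(\Sigma). \tag{3.1}$$

**Proposition 3.2.** *Every solution of (3.1) satisfies $\hat M\lesssim\beta\,\Sigma$.*

### Proof of Proposition 3.1

By (2.1), $p_i(s)\le s\sigma_i/b_i$. Also, at most $2\theta_{ij}^{-1/2}$ scales contribute to $\kappa_{ij}$. Hence

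$$\ell_i\le2\sigma_i/b_i,\qquad \kappa_{ij}\le2\theta_{ij}^{-1/2}\sigma_i\sigma_j/(b_ib_j). \tag{3.2}$$

Suppose $\Gamma\preceq\Sigma^{-1}\preceq\lambda I$. Then $|a_i|\lambda^{-1/2}\le\sigma_i\le b_i$ and $|\Delta_{ij}|^2\le\lambda\theta_{ij}^2$. With constants depending on the data, this gives

$$\ell_i|v_i|^2=O(\lambda^{1/2}),\qquad \kappa_{ij}|\Delta_{ij}|^2=O\big(\lambda^{1/4}\sigma_i\sigma_j|\Delta_{ij}|^{3/2}\big)=O(\lambda^{1/2}).$$

For large $\lambda$, the map $X\mapsto\Gamma+\Psi(X^{-1})$ therefore sends $\{\Gamma\preceq X\preceq\lambda I\}$ into itself. It is continuous, since the $\pi_i$ are continuous and $\kappa_{ij}$ vanishes near $g_{ij}=0$. Brouwer's theorem applies. □

### Proof of Proposition 3.2

Replace $A$ by $A\Sigma^{1/2}$. Then the $v_i$ are unit vectors and $\Gamma+\Psi=I$. In particular $\sigma_i\le b_i$, $\ell_i\le1$ and $\sum_j\ell_jg_{ij}^2\le1$. Since $\theta_{ij}\le1$ means $|g_{ij}|\ge\frac12$, we obtain

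$$p_i(s)\le s\ell_i\quad(s\le1),\qquad \sum_{j:\,\theta_{ij}\le1}\ell_j\le4, \tag{3.3}$$

$$\sum_{i<j\in U,\ \theta_{ij}\le1}\ell_i\ell_j\Delta_{ij}\Delta_{ij}^\top\preceq8\sum_{i\in U}\ell_iv_iv_i^\top . \tag{3.4}$$

We will divide the observations into blocks and blur each block by its own Gaussian vector. The first lemma turns any such division into an error bound.

**Lemma 3.3.** *Let $S_0,\dots,S_k$ be disjoint index sets. Let $z_l\sim N(0,\omega_lI)$ be independent of each other and of $\xi$, and put*

$$Y_l=\omega_l^{-1}\operatorname{Cov}\big(z_l\mid(a_i^\top z_l+\xi_i)_{i\in S_l}\big),\qquad H=\Gamma+\sum_l\omega_l^{-1}(I-Y_l).$$

*Then $0\preceq Y_l\preceq I$ and $\hat M\preceq2\beta\,\mathbb EH^{-1}$.*

The second lemma describes what one block can estimate. Given a power of two $r\ge2$, call an index *light* if $\sigma_i\le b_i/r^2$. Call a pair *narrow* if $0<\theta_{ij}\le r^{-2}$.

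**Lemma 3.4.** *Let $Y$ be the matrix of Lemma 3.3 for a block $S$ with $\omega=r^{3/2}$. Suppose that*

$$c=\sum\ell_i\gamma_iv_i+\sum\kappa_{ij}\gamma_{ij}\Delta_{ij},\qquad \mathcal E=\sum\ell_i\gamma_i^2+\sum\kappa_{ij}\gamma_{ij}^2,$$

*where the sums run over light indices and narrow pairs in $S$. Then $\mathbb E\,c^\top Yc\lesssim r^{-1/2}\mathcal E$.*

We choose the blocks with the theorem of Marcus, Spielman and Srivastava [12], in the form for arbitrary rank due to Cohen [5] and Brändén [3]:

*If $\Theta_i\succeq0$, $\sum_i\Theta_i\preceq I$ and $\operatorname{tr}\Theta_i\le\epsilon$, then the indices can be divided into $r$ parts so that the sum over each part has norm at most $(r^{-1/2}+\epsilon^{1/2})^2$.*

Call $U$ *$n$-rich* if $I\preceq n^{34}\Gamma+n\Psi_U$. Throughout, $n\ge n_0$ for a sufficiently large absolute constant $n_0$.

*Step 1: removing a block.* Let $U$ be $n$-rich, and choose a power of two $r\in[n^{16},2n^{16})$. Let $\Psi_U^\circ$ be the part of $\Psi_U$ that comes from light indices and narrow pairs.

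By (3.2), the other single terms sum to at most $2r^2\Gamma$. The other pairs have $\kappa_{ij}\le(1+\log_2r)\ell_i\ell_j$, so (3.4) controls them. Thus $\Psi_U\lesssim(\Psi_U^\circ+r^2\Gamma)\log r$, and

$$I\preceq\Omega:=2n^{34}\Gamma+\mu\Psi_U^\circ\qquad\text{for some }\mu\asymp n\log n. \tag{3.5}$$

Let $\Theta_i$ be the sum of the terms of $\Psi_U^\circ$ that involve $i$. Then $\sum_i\Theta_i\preceq2I$. Using (3.2), (3.3) and $\kappa_{ij}\le2\theta_{ij}^{-1/2}\ell_i\ell_j$, we find

$$\operatorname{tr}\Theta_i\le2r^{-2}+8r^{-3}\le2/r .$$

We can therefore divide $U$ into $r$ parts $P$ with $\Theta_P:=\sum_{i\in P}\Theta_i\preceq(8/r)I$.

Select each part independently with probability $\rho=1/(32\mu)$. Let $S$ be the union of the selected parts, unless more than $2\rho r$ are selected, in which case let $S=\emptyset$. By Chebyshev's inequality, this exception has probability at most $1/(\rho r)$. In every case

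$$\mu\Psi^\circ_{U\setminus S}\succeq\mu\Psi_U^\circ-\tfrac12I .$$

By (3.5), $I\preceq4n^{34}\Gamma+2\mu\Psi_{U\setminus S}$. Hence $U\setminus S$ is $n^{41/40}$-rich.

*Step 2: using the block.* Given $c\in\mathbb R^d$, let $x=\Omega^{-1}c$. Then $|x|^2\le x^\top\Omega x\le|c|^2$.

Form $X$ by keeping the terms of $\Psi_U^\circ$ whose indices all lie in selected parts, and dividing each by its probability of being kept. That probability is $\rho$ or $\rho^2$, and $\mathbb EX=\Psi_U^\circ$. Adding a part $P$ increases $X$ by a matrix between $0$ and $\rho^{-2}\Theta_P$. The Efron–Stein inequality gives

$$\mathbb E|(X-\Psi_U^\circ)x|^2\le\rho^{-4}\frac8r\sum_Px^\top\Theta_Px\le\frac{16}{\rho^4r}|c|^2 .$$

Set $c'=\mu Xx$, or $c'=0$ in the exceptional case. Then

$$\mathbb E|c'-\mu\Psi_U^\circ x|^2\lesssim\mu^6r^{-1}|c|^2 .$$

The vector $c'$ has the form required by Lemma 3.4, with $|c'|^2\le\mathcal E\lesssim\mu^6|c|^2$. Since $Y^2\preceq Y$, that lemma gives $\mathbb E|Yc'|^2\lesssim\mu^6r^{-1/2}|c|^2$. Consequently

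$$c=2n^{34}\Gamma x+(I-Y)c'+c^+,\qquad \mathbb E|c^+|^2\le|c|^2/n. \tag{3.6}$$

Write $|w|_H=(w^\top H^{-1}w)^{1/2}$. If $H\succeq H'\succeq0$, then $|H'w|_H^2\le w^\top H'w$. So for every $H\succeq\Gamma+r^{-3/2}(I-Y)$,

$$|2n^{34}\Gamma x|_H+|(I-Y)c'|_H\le\sqrt2\,n^{17}|c|+r^{3/4}|c'|\le3n^{17}|c|. \tag{3.7}$$

*Step 3: iteration.* The full index set is $n_0$-rich. Repeat Step 1 with $n_l=n_0^{(41/40)^l}$ to obtain disjoint random blocks $S_l$, chosen independently of $\xi$. Apply Step 2 to a unit vector $c_0$, then to its remainder $c_1=c_0^+$, and so on.

The vector $c_l$ depends only on earlier blocks, so (3.6) applies conditionally on them. Hence

$$\mathbb E|c_l|^2\le\prod_{l'<l}n_{l'}^{-1}=(n_0/n_l)^{40}.$$

Let $H$ be the matrix of Lemma 3.3 for $S_0,\dots,S_k$. By (3.7) and Minkowski's inequality,

$$(\mathbb E|c_0|_H^2)^{1/2}\le3n_0^{20}\sum_{l\ge0}n_l^{-3}+\|\Gamma^{-1}\|^{1/2}(n_0/n_{k+1})^{20}.$$

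The first term is an absolute constant, and the second vanishes as $k\to\infty$. Lemma 3.3 holds for every realization of the blocks, so averaging it proves the claim. □

## 4 Lower Approximations of $\mathcal P$ and Random Noise Levels

The first result shows that announcing the random levels makes estimation no harder. It needs neither symmetry nor bounded support.

**Proposition 4.1.** *Under **A1**, $M(G)\succeq\bar R(G)$ for every $G$.*

The second shows that, up to a constant, the Gaussian model contains no more information than the single and pair terms of (3.1).

**Proposition 4.2.** *If all coordinates satisfy **A1** and **A2**(a), then every solution of (3.1) satisfies $\Sigma\lesssim\mathbb E\,\hat R(h)$.*

### Proof of Proposition 4.1

Put $q_i=F_i(\xi_i)$ and $\eta_i=\log(q_i/(1-q_i))$. The $\eta_i$ are independent standard logistic variables. Their negative log-density has first derivative $2q_i-1$ and second derivative $2q_i(1-q_i)$.

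As a function of $\eta_i$, the level is $h_i=q_i(1-q_i)/j_i(q_i)=d\xi_i/d\eta_i$. Concavity of $j_i$ shows that $h_i$ is bounded and that $-1/(1-q)\le j_i'(q)/j_i(q)\le1/q$. Therefore

$$k_i:=\frac{d\log h_i}{d\eta_i}\in[-q_i,\,1-q_i],\qquad k_i^2+2q_i(1-q_i)\le1. \tag{4.1}$$

Let $S=\operatorname{diag}(h)$, and let $P$ be the orthogonal projector onto $S^{-1}\ker G$, so that $R=SPS$. Fix $c\in\mathbb R^N$ and define $w(\eta)=PSc$. Then $Sw\in\ker G$ and $|w|^2=c^\top Sw=c^\top Rc$.

With $e_i$ the $i$th coordinate vector, differentiation of the projector gives

$$\partial_iP=-k_i\big[(I-P)e_ie_i^\top P+Pe_ie_i^\top(I-P)\big],\qquad \partial_iw=k_iw_i(2P-I)e_i .$$

The matrix $2P-I$ is orthogonal. So $w$ is bounded and Lipschitz, with $\sum_i|\partial_iw|^2=\sum_ik_i^2w_i^2$.

Let $\delta=\sum_i\big((2q_i-1)w_i-\partial_iw_i\big)$. Two integrations by parts, justified by mollifying $w$, give

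$$\mathbb E\delta^2=\mathbb E\sum_{i,j}\partial_iw_j\,\partial_jw_i+\mathbb E\sum_i2q_i(1-q_i)w_i^2\le\mathbb E|w|^2,$$

where the inequality uses (4.1).

For smooth, compactly supported $\varphi$, let $\varepsilon=c^\top\xi-\varphi(G\xi)$. Since $Sw\in\ker G$, we have $w^\top\nabla_\eta\varepsilon=|w|^2$. Thus

$$\mathbb E|w|^2=\mathbb E[\varepsilon\delta]\le(\mathbb E\varepsilon^2)^{1/2}(\mathbb E|w|^2)^{1/2}.$$

Such functions $\varphi(G\xi)$ are dense among the square-integrable functions of $G\xi$. Hence $c^\top\bar Rc\le c^\top Mc$. □

### Proof of Proposition 4.2

Normalize to $\Sigma=I$ as before. A *point* is a pair $e=(i,s)$. It has vector $v_e=v_i$, scale $s_e=s$ and probability $p_e=p_i(s)$. Let $\chi_e$ be independent Bernoulli variables with means $p_e$.

For $\lambda>0$, choose $s\in[\lambda^{-1/2},2\lambda^{-1/2})$. Then $\mathbb P(\sigma_i^2/m_i^2>\lambda)\le p_i(s)$ and $4s^{-2}>\lambda$. So $\sigma_i^2/m_i^2$ is stochastically dominated by $4\sum_ss^{-2}\chi_{(i,s)}$. Since $m_i\le2h_i$, it suffices to prove

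$$I\lesssim\mathbb EH^{-1},\qquad H:=\sum_e\chi_es_e^{-2}v_ev_e^\top .$$

For a random vector $w$, define $\|w\|_s^2=\mathbb E\sum_{e:\,s_e=s}\chi_e(v_e^\top w)^2$. Given a unit vector $x$, we will construct $w$ with

$$\mathbb E|w-x|^2\le\tfrac14,\qquad \mathbb E\,w^\top Hw=\sum_ss^{-2}\|w\|_s^2\lesssim1. \tag{4.2}$$

This is enough, because $\frac14\le(\mathbb E\,x^\top w)^2\le\mathbb E[x^\top H^{-1}x]\,\mathbb E[w^\top Hw]$.

For $s\le1$ define the quadratic form

$$\Pi_s(x)=\sum_{i<j:\ \theta_{ij}\le s^{1/10}}\frac{p_i(s)p_j(s)}{s^2}(\Delta_{ij}^\top x)^2 .$$

Fix a pair with $0<\theta_{ij}\le1$. By (2.1), its coefficient is nonincreasing along $s=1,\frac12,\dots$. If $k$ of these scales satisfy $\theta_{ij}\le s^2/2$, then at most $20k+11$ satisfy $\theta_{ij}\le s^{1/10}$. The pair's total coefficient is thus at most $40\kappa_{ij}+11\ell_i\ell_j$. By (3.4),

$$\sum_{s\le1}\Pi_s(x)\lesssim|x|^2. \tag{4.3}$$

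The next lemma corrects $x$ on one band of scales. For a function $Y$ of the Bernoulli variables, write $\partial_eY=Y|_{\chi_e=1}-Y|_{\chi_e=0}$.

**Lemma 4.3.** *Let $\tau\le1/8$. There is a random matrix $V$, depending only on the points with $\tau^{5/4}<s_e\le\tau$, which equals $I$ if all their $\chi_e$ vanish. For every fixed $x$ and every scale $s$ in this band,*

$$\mathbb E|(V-I)x|^2\lesssim\tau|x|^2,\qquad \sum_{e:\,s_e=s}p_e\,\mathbb E|\partial_eVx|^2\lesssim s|x|^2, \tag{4.4}$$

$$s^{-2}\|Vx\|_s^2\lesssim\Pi_s(x)+s^{1/5}|x|^2. \tag{4.5}$$

Fix an offset $o\in[0,1)$ and a large absolute constant $\lambda_0$. Set $\tau_k=\exp(-\lambda_0(5/4)^{k+o})$ for $k\ge0$. Let $V_k$ be the matrix of Lemma 4.3 for the band $(\tau_{k+1},\tau_k]$. These matrices are independent. By (3.3) and the Borel–Cantelli lemma, almost surely all but finitely many equal $I$.

Define

$$x_k=V_{k-1}\cdots V_0\,x,\qquad w^o=\lim_kx_k,\qquad V_{>k}=\cdots V_{k+2}V_{k+1}.$$

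Telescoping and the first bound in (4.4) give

$$\mathbb E|x_k|^2\lesssim1,\qquad \mathbb E|w^o-x_k|^2\lesssim\tau_k,\qquad \mathbb E|(V_{>k}-I)y|^2\lesssim\tau_{k+1}|y|^2 \tag{4.6}$$

for every fixed $y$. Choose $\lambda_0$ so that $\mathbb E|w^o-x|^2\le\frac14$ for every offset.

Points with $s>\tau_0$ are independent of $w^o$, and $\sum_{s>\tau_0}p_i(s)/s^2\lesssim\ell_i/\tau_0$. These scales therefore contribute an absolute constant to (4.2).

For $s$ in band $k$, write $w^o=V_kx_k+Y$ with $Y=(V_{>k}-I)V_kx_k$. Apply (4.5) conditionally on $x_k$, and use $\Pi_s(x_k)\le2\Pi_s(w^o)+2\Pi_s(x_k-w^o)$. Then (4.3) and (4.6) give

$$\sum_k\ \sum_{s\text{ in band }k}s^{-2}\|V_kx_k\|_s^2\lesssim1+\mathbb E|w^o|^2+\sum_k\mathbb E|x_k-w^o|^2\lesssim1 .$$

For the remaining term, use $Y|_{\chi_e=1}=Y+(1-\chi_e)\partial_eY$ and $\sum_{s_e=s}p_ev_ev_e^\top\preceq sI$. Together with (4.4) and (4.6), these yield

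$$\|Y\|_s^2\le2s\,\mathbb E|Y|^2+2\sum_{s_e=s}p_e\,\mathbb E|\partial_eY|^2\lesssim s\,\tau_{k+1}.$$

We have thus found numbers $\alpha_s(o)\ge0$ such that

$$s^{-1}\|w^o\|_s\lesssim\alpha_s(o)+(\tau_{k+1}/s)^{1/2},\qquad \sum_s\alpha_s(o)^2\lesssim1, \tag{4.7}$$

where the second term is present only when $s$ lies in a band $k$.

For a fixed offset, that term costs a constant at every band boundary. We remove this loss by averaging over the offset. Let $w=\int_0^1w^o\,do$, and fix $s\le e^{-\lambda_0}$. Put $\lambda=\log(1/s)$, and extend the grid $\tau_k$ to all integers $k$. For a uniform offset, the first boundary below $s$ is $\exp(-\lambda(5/4)^q)$ with $q$ uniform on $(0,1]$. The average of the second term in (4.7) is therefore at most

$$\int_0^1\exp\big(-\tfrac12\lambda((5/4)^q-1)\big)\,dq\lesssim\frac1{\log(1/s)} .$$

These numbers are square summable over the scales. Minkowski's and Jensen's inequalities now give (4.2). □

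## 5 Tightness and Further Properties

Combining the preceding bounds gives our main result.

**Theorem 5.1.** *For each $\beta$ there is a constant $K_\beta$, depending on $\beta$ alone, with the following property. Under **A1** and **A2**, for every $N$ and every matrix $G$,*

$$\bar R(G)\preceq M(G)\preceq K_\beta\,\bar R(G).$$

*Consequently, every unconstrained problem $\mathcal P$ with such noise satisfies*

$$\mathbb E\,\mathcal L(h)\le\mathcal P^*\le K_\beta\,\mathbb E\,\mathcal L(h).$$

*The left-hand inequalities require only **A1**.*

When $\mathcal P^*>0$, the ratio $\mathcal P_u^*/\mathbb E\mathcal L(h)$ is thus an upper bound on the suboptimality ratio $\mathcal P_u^*/\mathcal P^*$ of affine control. It overstates that ratio by at most the factor $K_\beta$.

To prove the theorem it remains to handle flat densities such as the uniform. The next lemma gives them curvature while keeping their sharp edges.

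**Lemma 5.2.** *Let $\xi_i$ satisfy **A1** and **A2**(b). There is an independent variable $\zeta_i$ such that $\xi_i+\zeta_i$ has an even density satisfying **A2**(a) with a parameter $\beta'$. Its level is stochastically dominated by $\beta'h_i$. Here $\beta'$ depends only on $\beta$.*

*Proof of Theorem 5.1.* Proposition 4.1 gives the lower bound. If all coordinates are of type (a), Propositions 3.1, 3.2 and 4.2 give $M\lesssim\beta\bar R$. In general, add $\zeta_i$ to each coordinate of type (b). By Section 2.2 this cannot decrease $M$. It increases $\bar R$ by at most a factor depending on $\beta$. Proposition 2.1 then gives the cost bounds. □

**Remark 2.** *By Section 2.2, the theorem also applies to linear regression with errors satisfying **A1** and **A2**. For every full-rank design and every quadratic loss, it determines the risk of the best equivariant estimator within the factor $K_\beta$.*

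The expectation in the theorem is cheap to estimate.

**Proposition 5.3.** *Under **A1** with even densities, $\operatorname{Var}\mathcal L(h)\lesssim(\mathbb E\mathcal L(h))^2$. Hence averaging $O(\epsilon^{-2})$ LQG costs gives $\mathbb E\mathcal L(h)$ to relative error $\epsilon$ with probability at least $0.9$, for any dimension and horizon.*

*Proof.* We use a closure argument from reliability theory [2]. The function $\phi=(\mathcal L-J_0)^{1/2}$ is nondecreasing and homogeneous of degree one. By (2.1),

$$(1-\pi_i(x/k))^k\ge1-\pi_i(x)$$

for every integer $k\ge1$. So $m=(m_i)$ is stochastically dominated by $k$ times the coordinatewise minimum of $k$ independent copies of $m$. It follows that

$$\mathbb P(\phi(m)>kx)\le\mathbb P(\phi(m)>x)^k. \tag{5.1}$$

Taking $x^2=2\mathbb E\phi(m)^2$ gives $\mathbb E\phi(m)^4\lesssim(\mathbb E\phi(m)^2)^2$. Now use $\phi(h)\le\phi(m)\le2\phi(h)$ and Chebyshev's inequality. □

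Finally, the lower bound combines with the affine dual policies of [7], without their assumption of linear conditional expectations. Let $Q=\operatorname{Cov}\xi$ and $\tilde F=F_u+F_xB$. For $t\ge1$, let $L_t$ be the $t$th block row of $L$.

**Proposition 5.4.** *Assume **A1** and $|\xi_i|\le\bar\xi_i$. The following semidefinite program in $(\bar u,X,\Upsilon_t)$ has value between $\mathbb E\mathcal L(h)$ and the constrained optimum $\mathcal P^*$:*

$$
\begin{array}{ll}
\inf & J_0+\operatorname{tr}(W_0QW_0^\top)+|L\bar u-\bar w|^2+\sum_{t\ge1}\operatorname{tr}\big(\Upsilon_t-2L_tXQW_t^\top+W_tQW_t^\top\big)\\[4pt]
\text{s.t.} & \begin{bmatrix}\Upsilon_t & L_tXQ\\ QX^\top L_t^\top & Q-\bar R(G_t)\end{bmatrix}\succeq0,\qquad t=1,\dots,T-1,\\[12pt]
& \pm(\tilde FX+F_xC)Qe_i\le\bar\xi_i\,(\bar h-\tilde F\bar u-F_x\bar x),\qquad i=1,\dots,N.
\end{array}
$$

*Proof.* Given a feasible policy, set $\bar u=\mathbb Eu$, $XQ=\mathbb E[u\xi^\top]$ and $\Upsilon_t=\operatorname{Cov}(L_tu)$. The objective then equals the cost of the policy.

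The joint covariance of $L_tu$ and $\mathbb E[\xi\mid G_t\xi]$ is the displayed block matrix with $M(G_t)$ in place of $\bar R(G_t)$. Proposition 4.1 therefore gives the matrix inequalities. The linear inequalities follow by multiplying the constraint slack by $\bar\xi_i\pm\xi_i\ge0$ and taking expectations. So the value is at most $\mathcal P^*$.

Conversely, multiply the $t$th block matrix by $[\,I\ \ {-W_t}\,]$ on the left and by its transpose on the right. This shows that the $t$th summand is at least $\operatorname{tr}(W_t\bar R(G_t)W_t^\top)$. Since also $Q\succeq\bar R(G_0)$, the value is at least $\mathbb E\mathcal L(h)$. □

## 6 Examples

Each estimation problem below is also a control problem. One stores the unknown quantity in the state and penalizes its squared difference from the last input. By (5.1), the mean of a diagonal entry or quadratic form of $R(G,m)$ is comparable to its median.

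### 6.1 A Constant State

Let $\xi_1,\dots,\xi_n$ be uniform on $[-1,1]$. We estimate $\xi_1$ from the measurements $\xi_1-\xi_i$, $i\ge2$. The best affine error is $1/(3n)$.

The Gaussian model has error $(\sum_ih_i^{-2})^{-1}$. The $m_i$ are uniform on $[0,1]$, so $n^{-2}\sum_im_i^{-2}$ converges to a positive stable law. Theorem 5.1 recovers the classical optimal order $n^{-2}$. Affine control therefore loses a factor of order $n$.

### 6.2 The Levels Must Be Random

Let $\xi_i,\xi_i'$, $i=1,\dots,n$, be uniform on $[-1,1]$, and put $\nu_i=\xi_i+\xi_i'$. We observe the differences $\nu_1-\nu_i$. The Gaussian error for $\nu_1$ is

$$\Big(\sum_i(h_i^2+h_i'^2)^{-1}\Big)^{-1}. \tag{6.1}$$

Each summand exceeds a large value $x$ with probability of order $1/x$. The sum is therefore of order $n\log n$ in probability. The optimal error has order $1/(n\log n)$, in agreement with [15].

Now suppose that deterministic levels satisfy $\alpha R(G,h)\preceq M(G)\preceq R(G,h)$. Then $h_i^2\ge\mathbb E\operatorname{Var}(\xi_i\mid\nu_i)\gtrsim1$. So (6.1) is at least of order $1/n$, which forces $\alpha\lesssim1/\log n$. No fixed independent Gaussian model can replace $\bar R$ in Theorem 5.1.

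### 6.3 Symmetry Is Needed

In the same example, let $\xi_i$ and $-\xi_i'$ be centered half-normal variables. These are strongly log-concave but not symmetric.

The levels are bounded, and the summands in (6.1) still have infinite mean. By the strong law and dominated convergence, the mean of (6.1) is $o(1/n)$.

However, $\nu_i$ has density proportional to $e^{-x^2/4}\int_{|x|/\sqrt2}^\infty e^{-y^2/2}dy$, which has finite Fisher information. By the Cramér–Rao inequality the optimal error is at least of order $1/n$. The upper bound of Theorem 5.1 thus fails without symmetry.

## 7 Conclusion

For independent uniform noise, and more generally under **A1** and **A2**, a Kalman filter with random announced noise levels has the same mean error covariance as the optimal nonlinear filter, up to a constant depending only on the noise shape. For unconstrained quadratic control, a fixed number of LQG calculations therefore estimates the suboptimality of affine controllers within a constant factor, with probability at least $0.9$.

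The lower bound remains valid under hard constraints, but we have not shown it to be tight there. We also leave open the best value of $K_\beta$, and whether symmetry and log-concavity alone suffice.

## A Appendix

### Proof of Lemma 3.3

The Brascamp–Lieb inequality [4] states that under a density $e^{-\mathcal V}$ with $\nabla^2\mathcal V\succ0$,

$$\operatorname{Var}\varphi\le\mathbb E\big[\nabla\varphi^\top(\nabla^2\mathcal V)^{-1}\nabla\varphi\big].$$

By approximation, it holds with a constant matrix $D\succ0$ in place of $\nabla^2\mathcal V$ whenever $\mathcal V-\frac12z^\top Dz$ is convex. In particular $Y_l\preceq I$.

We first show that one extra Gaussian observation helps by at most a factor of two. Condition on $G\xi$. By **A2**(a), the law of $z$ in Section 2.2 has the convexity property above with $D=\Gamma/\beta$.

Observe $z'=z+\zeta$, where $\zeta\sim N(0,D^{-1})$ is independent. Put $\Lambda=\operatorname{Cov}(z\mid z')$ and $\varphi(z')=\mathbb E[c^\top z\mid z']$. Then $\Lambda\preceq(2D)^{-1}$ and $\nabla\varphi=D\Lambda c$. Applying Brascamp–Lieb to $(z,\zeta)$ gives

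$$\operatorname{Var}\varphi\le2\,\mathbb E\,c^\top\Lambda D\Lambda c\le\mathbb E\,c^\top\Lambda c .$$

Hence $\operatorname{Var}(c^\top z)\le2\mathbb E\,c^\top\Lambda c$. So $\hat M$ is at most twice the Pitman error of the regression augmented by $z'$.

In that regression, add $a_i^\top z_l$ to $y_i$ for each $i\in S_l$, and discard the $y_i$ outside the blocks. This cannot decrease the error. The likelihood of block $l$ becomes proportional to

$$\int\prod_{i\in S_l}f_i(y_i-a_i^\top w)\,e^{-|w-z|^2/(2\omega_l)}\,dw .$$

At the true parameter, the Hessian of its negative logarithm is $\omega_l^{-1}(I-Y_l)$. The full posterior Hessian is therefore $D+\sum_l\omega_l^{-1}(I-Y_l)\succeq H/\beta$. Apply Brascamp–Lieb to $c^\top z$ under the posterior, and take expectations. □

### Proof of Lemma 3.4

*Part 1: exponential test functions.* Let $\phi_i(\lambda)=\mathbb Ee^{\lambda\xi_i}$. For $s\le2b_i/\sigma_i$, put $\lambda_s=1/(4s\sigma_i)$ and

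$$e_{i,s}(y)=e^{\lambda_sy}/\phi_i(\lambda_s).$$

We claim that for any finite family of coefficients,

$$\mathbb E\Big(\sum_s\gamma_sp_i(s)e_{i,s}(\xi_i)\Big)^2\lesssim\sum_s\gamma_s^2p_i(s). \tag{A.1}$$

Drop the index $i$, and suppose $p=p(s)>0$. Choose $x_0\ge0$ with $\mathbb P(\xi>x_0)=p/2$. Beyond $x_0$ the hazard rate is at least $1/(s\sigma)$. With $\lambda=\lambda_s$, this gives $\mathbb E[e^{2\lambda(\xi-x_0)}\mid\xi>x_0]\le2$. Also $e^{\lambda x_0}\le2\phi(\lambda)/p$. Therefore

$$\phi(2\lambda)\le e^{\lambda x_0}\phi(\lambda)+pe^{2\lambda x_0}\le6\phi(\lambda)^2/p,$$

that is, $\mathbb Ee_s^2\le6/p(s)$.

Next let $\tilde\phi(\lambda)=\int e^{\lambda x}f(\max(x,0))\,dx$. For $\lambda\ge1/(8b)$ we have $\phi\le\tilde\phi\le\phi+f(0)/\lambda\le5\phi$. Moreover,

$$\lambda\tilde\phi(\lambda)=\int_{[0,\infty)}e^{\lambda x}\,(-df(x))$$

is the Laplace transform of a positive measure. Cauchy–Schwarz gives

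$$\phi(\lambda+\lambda')\le\frac{10\sqrt{\lambda\lambda'}}{\lambda+\lambda'}\sqrt{\phi(2\lambda)\phi(2\lambda')}.$$

The Gram matrix of the functions $\sqrt{p(s)}\,e_s$ thus has entries at most $60\min(s/s',s'/s)^{1/2}$. Its row sums are bounded, which proves (A.1).

Since $f_i$ is even, (A.1) also holds for the family enlarged by the functions $e_{i,s}(-\xi_i)$. By independence, it holds for products over two distinct coordinates as well.

*Part 2: the estimator.* Let $z\sim N(0,r^{3/2}I)$ and $y_i=a_i^\top z+\xi_i$. For light $i$, put

$$\ell_i'=\sum_{r\le s\le2b_i/\sigma_i}p_i(s)/s^2 .$$

By (2.1), the scales $1\le s<r$ contribute at most $2p_i(r)/r\le2r\ell_i'$ to $\ell_i$. The scales above $2b_i/\sigma_i$ contribute at most $\ell_i'$. Hence $\ell_i\le4r\ell_i'$.

For light indices and narrow pairs in $S$, define

$$\psi_i=\frac{\ell_i}{\ell_i'}\sum_{r\le s\le2b_i/\sigma_i}\frac{4p_i(s)}s\,e_{i,s}(y_i),$$

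$$\psi_{ij}=\sum_{s\le1}\frac{4p_i(s)p_j(s)}s\Big(1-\frac{\theta_{ij}}{s^2}\Big)_+e_{i,s}(y_i)\,e_{j,s}\big(-\operatorname{sgn}(g_{ij})y_j\big).$$

Let $\psi=\sum\gamma_i\psi_i+\sum\gamma_{ij}\psi_{ij}$ and $\bar\psi(z)=\mathbb E[\psi\mid z]$.

Each summand depends on $z$ only through a factor $\exp(v_i^\top z/4s)$ or $\exp(\Delta_{ij}^\top z/4s)$. In the first case $s\ge r$. In the second, $\theta_{ij}/s\le\theta_{ij}^{1/2}\le1/r$. So every exponent is a centered Gaussian with variance at most $r^{-1/2}$. It follows that

$$\nabla\bar\psi-c=\sum\ell_i\gamma_i\varepsilon_iv_i+\sum\kappa_{ij}\gamma_{ij}\varepsilon_{ij}\Delta_{ij}.$$

Here each $1+\varepsilon$ is a convex combination of the exponential factors, so $\mathbb E\varepsilon^2\lesssim r^{-1/2}$. By (1.3) and the Gaussian Poincaré inequality,

$$\operatorname{Var}(\bar\psi-c^\top z)\lesssim r^{3/2}\,r^{-1/2}\,\mathcal E=r\mathcal E .$$

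*Part 3: the conditional variance.* Given $z$, the $\psi_i$ are independent. By (A.1), the expected conditional variance of their weighted sum is

$$\lesssim\sum\gamma_i^2\ell_i^2/\ell_i'\lesssim r\mathcal E .$$

For the pair terms, Hoeffding's decomposition bounds the conditional variance by

$$\sum_{i<j}\gamma_{ij}^2\,\mathbb E[\psi_{ij}^2\mid z]+\sum_i\mathbb E\Big[\Big(\sum_j\gamma_{ij}\,\mathbb E[\psi_{ij}\mid\xi_i,z]\Big)^2\Bigm|z\Big],$$

where the inner sum runs over the narrow pairs containing $i$. The first term has expectation $\lesssim\mathcal E$ by the product form of (A.1).

For the second, apply (A.1) in $\xi_i$ and then Cauchy–Schwarz in $j$. Its expectation is at most a constant times

$$\sum_i\sum_{s\le1}\frac{p_i(s)}{s^2}\Big(\sum_jp_j(s)\Big)\sum_j\gamma_{ij}^2\,p_j(s)\Big(1-\frac{\theta_{ij}}{s^2}\Big)_+ .$$

This is $\lesssim\mathcal E$, because $\sum_jp_j(s)\le4$ by (3.3).

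Altogether $\operatorname{Var}(\psi-c^\top z)\lesssim r\mathcal E$. The conditional mean of $c^\top z$ is at least as accurate as $\psi-\mathbb E\psi$. Dividing by $\omega=r^{3/2}$ proves the lemma. □

### Proof of Lemma 4.3

All sums run over points of the band, and we may assume $|x|=1$. By (3.3),

$$Q:=\sum_ep_ev_ev_e^\top\preceq2\tau I .$$

Order the points by scale, breaking ties arbitrarily. For two points write $g=v_e^\top v_{e'}$, and call them *close* if $(2-2|g|)^{1/2}\le\tau^{1/8}$.

If $e\ne e'$ are not close, let $P_{ee'}$ project orthogonally onto $\{v_e,v_{e'}\}^\perp$. If they are close, let it project onto the orthogonal complement of the vector of the smaller point alone. Define

$$\Phi_{ee'}=P_{ee'}-I+v_ev_e^\top+v_{e'}v_{e'}^\top,\qquad Z=\sum_{e<e'}\chi_e\chi_{e'}\Phi_{ee'},$$

$$V=I-\sum_e\chi_ev_ev_e^\top+Z .$$

*Part 1: the size of $Z$.* For a close pair, $\Phi_{ee'}$ is the rank-one projector of the larger point. For any other pair, $1-g^2\ge\tau^{1/4}/2$ and

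$$\Phi_{ee'}=\frac{g(v_ev_{e'}^\top+v_{e'}v_e^\top)-g^2(v_ev_e^\top+v_{e'}v_{e'}^\top)}{1-g^2}.$$

Put $x_e=v_e^\top x$. In both cases $\Phi_{ee'}x=\alpha_{ee'}v_e+\alpha_{e'e}v_{e'}$, where

$$|\alpha_{ee'}-gx_{e'}|\le4\tau^{-1/4}g^2(|x_e|+|x_{e'}|).$$

This also holds for $e=e'$ if we set $\alpha_{ee}=0$.

Let $\bar\alpha_e=\sum_{e'}p_{e'}\alpha_{ee'}$. We have $\sum_{e'}p_{e'}g^2\le2\tau$ and $\sum_{e'}p_{e'}gx_{e'}=v_e^\top Qx$. With Cauchy–Schwarz, these give

$$\sum_{e,e'}p_ep_{e'}\alpha_{ee'}^2\lesssim\tau^{3/2},\qquad \sum_ep_e\bar\alpha_e^2\lesssim\tau^{5/2}.$$

The vector $\partial_eZx=\sum_{e'\ne e}\chi_{e'}\Phi_{ee'}x$ has mean $\bar\alpha_ev_e+\sum_{e'}p_{e'}\alpha_{e'e}v_{e'}$. Its total variance is at most $\sum_{e'\ne e}p_{e'}|\Phi_{ee'}x|^2$. Also $\mathbb EZx=\sum_ep_e\bar\alpha_ev_e$. Using (1.3) and then Efron–Stein, we obtain

$$\sum_ep_e\,\mathbb E|\partial_eZx|^2\lesssim\tau^{3/2},\qquad \mathbb E|Zx|^2\lesssim\tau^{3/2}. \tag{A.2}$$

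Moreover, $\mathbb E|\sum_e\chi_ex_ev_e|^2\le x^\top Qx+|Qx|^2\lesssim\tau$ and $\sum_{s_e=s}p_ex_e^2\le s$. Since $\tau^{3/2}\le s$, both bounds in (4.4) follow.

*Part 2: the residual.* Let $Z^{-e}=Z|_{\chi_e=0}$. On the event $\chi_e=1$, the definition of $\Phi$ gives

$$v_e^\top Vx=\sum_{e'\ne e}\chi_{e'}\,v_e^\top P_{ee'}x+v_e^\top Z^{-e}x. \tag{A.3}$$

The matrix $Z^{-e}$ equals $Z$ on the event $\chi_e=0$. That event is independent of $Z^{-e}$ and has probability at least $\frac12$. By (A.2) and $s>\tau^{5/4}$,

$$s^{-2}\sum_{s_e=s}p_e\,\mathbb E(v_e^\top Z^{-e}x)^2\le2s^{-1}\mathbb E|Zx|^2\lesssim s^{1/5}.$$

In the sum in (A.3), only points $e'<e$ that are close to $e$ contribute. Their probabilities total at most $8\tau\le1$. The mean square of the sum is therefore at most $2\sum_{e'}p_{e'}(v_e^\top P_{ee'}x)^2$.

For such points $e=(i,s)$ and $e'=(j,s')$, we have $\theta_{ij}\le\tau^{1/8}\le s^{1/10}$ and

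$$|v_e^\top P_{ee'}x|=|(v_i-g_{ij}v_j)^\top x|\le|\Delta_{ij}^\top x|+\tfrac12\theta_{ij}^2|v_j^\top x| .$$

Finally, $\sum_{s'\le s}p_j(s')\le2p_j(s)$ by (2.1). Using (3.3), the contribution of these terms to $s^{-2}\|Vx\|_s^2$ is $\lesssim\Pi_s(x)+s^{2/5}$. This proves (4.5). □

### Proof of Lemma 5.2

Drop the index, and scale the support to $[-1,1]$. On this interval $e^{-\beta}/2\le f\le e^\beta/2$. The function $\psi=(\log f)'$ is nonincreasing, and $|\psi|\le\beta$.

Put $\lambda=\beta+1$. Let $\zeta$ have law proportional to $\delta_{-1}+\delta_1+\lambda\mathbf 1_{[-1,1]}dx$. The density $\tilde f$ of $\xi+\zeta$ is even and supported on $[-2,2]$. For $|x|<1$,

$$\tilde f(x-1)=\frac{f(x)+\lambda F(x)}{2+2\lambda},\qquad (\log\tilde f)'(x-1)=\frac{\lambda+\psi(x)}{1+\lambda F(x)/f(x)} .$$

The last numerator is nonincreasing and at least one. The denominator is at most $1+2\lambda e^\beta$. Since $\psi(x)F(x)\le f(x)-f(-1)$,

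$$(F/f)'=1-\psi F/f\ge f(-1)/f\ge e^{-\beta}.$$

So $(\log\tilde f)'$ is positive on $(-2,0)$, and it decreases there at rate at least $\lambda e^{-\beta}/(1+2\lambda e^\beta)^2$. By evenness the same rate holds on $(0,2)$, and the jump at zero is downward.

On its support, $\tilde f$ lies between positive constants depending only on $\beta$. Hence **A2**(a) holds with a parameter depending only on $\beta$. At a common quantile, the ratio of the two levels is the inverse ratio of the two densities. That ratio is bounded in terms of $\beta$, which gives the stochastic domination. □
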